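# Double wells and uniqueness of Lipschitz barycentric solutions of Hamilton–Jacobi equations in the Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\partial_t\varphi+\int h(t,x,\mu,\nabla_\mu\varphi)\,\mu(dx)=0$ when its viscosity inequalities are tested only on vector fields, namely on barycenters of proximal sub- and supergradients. The function $h$ is Lipschitz for bounded momenta and need not be convex. Solutions and terminal data are Lipschitz with respect to time and the metric $W_1$. We prove that barycentric supersolutions are supersolutions of the Hilbertian lift, provided that $h$ has no double hump in the momentum variable. For subsolutions, the obstruction is a double well. This yields a comparison principle for positively homogeneous and for convex–concave Hamiltonians. For $h=h(p)$ the condition is exact: the solution is unique for every terminal function if and only if $h$ has neither a double hump nor a double well. Otherwise, some $C^{1,1}$ terminal functions admit a continuum of solutions, also in the sense of Gangbo, Nguyen and Tudorascu. In particular, for superlinear $h(p)$, uniqueness is equivalent to convexity.

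**MSC:** 49L25, 49J52, 35F21, 35R15, 49N70, 49N80.

## 1. Introduction

**Overview of the main results.** A proximal subgradient of a function on the Wasserstein space is a distribution $\gamma$ of positions and momenta. Averboukh and Volkov [3] showed that the value function of a controlled nonlocal continuity equation can be bounded from above and below by checking the Bellman inequalities only on the barycenters $b[\gamma](x)=\int p\,\gamma(dp|x)$. In their problem all agents at one point have the same velocity, so the Hamiltonian depends on $\gamma$ only through $b[\gamma]$.

In mean field type control problems and games, the agents are controlled individually. The equation then reads
$$\partial_t\varphi+\int_{\mathbb R^d}h\big(t,x,\mu,\nabla_\mu\varphi(t,\mu)(x)\big)\,\mu(dx)=0,\qquad \varphi(T,\cdot)=G, \tag{1.1}$$
where $h$ is nonlinear and, for games, nonconvex. A subgradient can now be inserted into the equation in two ways. Integrating $h$ against $\gamma$ gives *lifted* solutions, which are unique and characterize value functions. Evaluating $h$ on $b[\gamma]$ gives *barycentric* solutions, which use only the Hamiltonian written in (1.1).

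We determine when the second notion still identifies the value function. The answer depends on a finite-dimensional property of $p\mapsto h(t,x,\mu,p)$. The model case of a *double hump* is a function that, after subtraction of an affine function, attains its maximum over a convex body at exactly two points, both interior. A *double well* is the same with minima. Definition 3.3 gives the general notion.

We assume that $h$ is Lipschitz for bounded momenta, and we work with functions that are Lipschitz with respect to time and $W_1$. The results are as follows.

1. If $h$ has no double hump, every barycentric supersolution is a lifted supersolution and hence bounds the value function from above. If $h$ has no double well, the symmetric statement holds for subsolutions (Theorem 6.1, Corollary 6.2).
2. The comparison principle therefore holds when $h$ is convex, concave, convex–concave or positively homogeneous in $p$, up to an affine summand (Corollary 6.3). The last class contains the Isaacs Hamiltonians of games whose running cost does not depend on the controls.
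3. For $h=h(p)$ these conditions are also necessary. A double hump or a double well produces a continuum of solutions for all terminal functions in a ball of the uniform metric (Theorems 7.1 and 7.2). An example is $h(p)=(|p|^2-1)^2$, in any dimension.

The first result is the main step. We maximize, over all subgradients, the left-hand side of the lifted inequality plus a small multiple of $\|b[\gamma]\|^2$. The added term rewards perturbations that separate agents with different momenta. So, at an almost maximal subgradient, the function must grow at a definite linear rate in the directions that split mass where momenta are dispersed. This growth allows us to enlarge the conditional laws of the momentum. If there is no double hump, they can be enlarged indefinitely without loss, which contradicts the Lipschitz bound.

We do not treat functions that are only uniformly continuous or $W_2$-Lipschitz. For state-dependent $h$, we prove necessity only in a local form (Remark 7.6).

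**Related works.** Viscosity solutions with vector fields as subgradients were introduced in [7, 14]. Comparison theorems for notions of this kind were obtained under structural conditions on the Hamiltonian in [3, 7, 17]. Their relation to Hilbertian solutions is studied in [15, 18]. The lift in [15] first projects the momentum onto vector fields, and for (1.1) this lift is discontinuous unless $h$ is affine in $p$.

The current theory for (1.1) works with plans or with the Lions lift; see [4, 6, 9] and, for games, [11, 19]. The possible gap between intrinsic and lifted notions is raised in [11, Remark 5.4] and in [5]. The lack of a comparison principle for the notion of [14] is pointed out in [20]. We know of no earlier criterion for the two notions to agree, and of no earlier example of nonuniqueness in the Lipschitz class.

Our counterexample was suggested by Bayesian persuasion. There, interval partitions fail to be optimal for some payoffs with a common tangent [13], and two messages must then be pooled in one interval [2]. Gaining regularity by almost maximizing a derivative is an idea familiar from [21]. The Hilbert space tools come from [10, 12, 16].

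**Structure of the paper.** Section 2 fixes the notation. Section 3 treats subgradients and double humps, and Section 4 defines the solutions. The growth estimate is proved in Section 5 and gives the upper and lower bounds in Section 6. Section 7 contains the nonuniqueness theorem and the exact criterion. The Appendix solves an auxiliary obstacle problem.

## 2. General notation

- $\mathbb B_R$ is the closed ball of radius $R$ about the origin of $\mathbb R^d$, and $\Pi_R$ is the projection onto it. We put $|y|_1\triangleq\sum_i|y_i|$. A convex body is a compact convex set with nonempty interior.
- $\mathcal P(K)$ is the space of Borel probabilities on $K$ with the narrow topology. $\mathcal P_2$ is the space of probabilities on $\mathbb R^d$ with finite second moment. Open and bounded subsets of $\mathcal P_2$ are understood with respect to $W_2$.
- For $\rho,\nu\in\mathcal P_2$, $\bar\rho$ is the mean of $\rho$, and
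$$\operatorname{Var}\rho\triangleq\int|p-\bar\rho|^2d\rho,\qquad \operatorname{dev}\nu\triangleq\min_z\int|y-z|\,d\nu,\qquad \Gamma(\rho,\nu)\triangleq\max_\pi\int p\cdot y\,d\pi,$$
where $\pi$ runs over the plans between $\rho$ and $\nu$. If $\int|y|^2d\nu\le1$, then $\Gamma(\cdot,\nu)$ is $1$-Lipschitz for $W_2$.
- $\Omega=[0,1]$ carries the Lebesgue measure $\mathbb P$, and $\mathbb L\triangleq L^2(\Omega;\mathbb R^d)$. The symbol $\|\cdot\|$ denotes $L^2$-norms and the Hilbert norm of $\mathbb R\times\mathbb L$. We identify a function of measures with its lift: $\varphi(t,X)\triangleq\varphi(t,\operatorname{Law}X)$.
- $\operatorname{Lip}$ is the set of functions on $[0,T]\times\mathcal P_2$ such that, for some $R\ge1$,
$$|\varphi(t,\mu)-\varphi(s,\nu)|\le R\big(|t-s|+W_1(\mu,\nu)\big).\tag{2.1}$$
A *terminal function* is a $W_1$-Lipschitz function on $\mathcal P_2$.
- (Rearrangements [8, Lemma 5.23].) If two square integrable random vectors on $\Omega$ have the same law, each is an $L^2$-limit of compositions of the other with invertible measure-preserving maps.
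- (Stegall's principle [10, §1.4].) Let a function be lower semicontinuous and bounded below on a closed ball of a Hilbert space. Then it attains its minimum after the addition of a suitable linear functional of arbitrarily small norm.

## 3. Nonsmooth analysis

### 3.1. Sub- and supergradients

Let $\varphi$ satisfy (2.1), and let $t\in(0,T)$, $a\in\mathbb R$, $X,\xi\in\mathbb L$. For $Z=(s,Y)\in\mathbb R\times\mathbb L$ we put
$$f(Z)\triangleq\varphi(t+s,X+Y)-\varphi(t,X)-as-\mathbb E[\xi\cdot Y].$$
Throughout the paper we write
$$\mu\triangleq\operatorname{Law}X,\qquad b\triangleq\mathbb E[\xi|X],\qquad w\triangleq\xi-b,\qquad \rho_x\triangleq\operatorname{Law}(\xi|X=x).$$

**Definition 3.1.** The pair $(a,\xi)$ is an *$\varepsilon$-subgradient* of $\varphi$ at $(t,X)$ if $\liminf_{Z\to0}f(Z)/\|Z\|\ge-\varepsilon$. It is a *proximal subgradient* if $f(Z)\ge-\sigma\|Z\|^2$ for some $\sigma>0$ and all small $Z$. Supergradients are defined symmetrically.

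By the rearrangement property, these notions depend on $(X,\xi)$ only through $\gamma=\operatorname{Law}(X,\xi)$. We may therefore assume that $\Omega$ carries a uniform random variable independent of $(X,\xi)$, so that every coupling with $(X,\xi)$ can be realized on $\Omega$. Since $\varphi$ is Lipschitz, the proximal inequality extends to all $Z$ after enlarging $\sigma$. Thus proximal subgradients are the pairs $(a,\gamma)$ of [3] with $\varepsilon=0$, and $b=b[\gamma](X)$.

**Lemma 3.2.** *Let $(a,\xi)$ be an $\varepsilon$-subgradient at $(t,X)$.*

1. *The pair $(a,b)$ is an $\varepsilon$-subgradient. It is proximal if $(a,\xi)$ is.*
2. *We have $|a|\le R+\varepsilon$ and $\|\xi-\Pi_R\xi\|\le\varepsilon$.*
3. *For every $\varepsilon'>\varepsilon$, there are points arbitrarily close to $(t,X)$ with a proximal subgradient within $3\varepsilon'$ of $(a,\xi)$.*
4. *If $\zeta$ is a square integrable function of $X$, then $\mathbb E[\zeta|X']\to\zeta$ in $L^2$ as $X'\to X$ in $\mathbb L$. Moreover,*
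$$\|\mathbb E[\xi|X']\|^2=\|b\|^2+\|\mathbb E[w|X']\|^2+o(1).$$

*Proof.* (1) Given $Y$, take $Y'$ conditionally independent of $\xi$ given $X$, with $\operatorname{Law}(X,Y')=\operatorname{Law}(X,Y)$. Then $\mathbb E[\xi\cdot Y']=\mathbb E[b\cdot Y]$.

(2) Use (2.1) in the directions $(\pm1,0)$ and $(0,\xi-\Pi_R\xi)$.

(3) Fix $\varepsilon''\in(\varepsilon,\varepsilon')$ and a ball on which $f\ge-\varepsilon''\|\cdot\|$. By Stegall's principle, $f(Z)+\|Z\|^2/\tau+\langle\zeta,Z\rangle$ has a minimizer $Z_*$ on this ball for some $\|\zeta\|\le\varepsilon'-\varepsilon''$. Comparison with $Z=0$ gives $\|Z_*\|\le\varepsilon'\tau$. For small $\tau$ the minimizer is interior, and $(a,\xi)-2Z_*/\tau-\zeta$ is the required subgradient.

(4) For every Lipschitz map $u$ we have $\|\zeta-\mathbb E[\zeta|X']\|\le\|\zeta-u(X')\|\to\|\zeta-u(X)\|$, and the limit can be made arbitrarily small. In the second statement the cross term is $2\mathbb E\big[w\cdot\mathbb E[b|X']\big]$, which tends to $2\mathbb E[w\cdot b]=0$. ∎

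### 3.2. Double humps and double wells

For a continuous function $g:\mathbb R^d\to\mathbb R$, a convex body $K$ and a point $q\in K$, consider the problem
$$\text{maximize }\int g\,d\lambda\quad\text{over }\lambda\in\mathcal P(K)\text{ with }\bar\lambda=q.\tag{3.1}$$

**Definition 3.3.** The function $g$ has a *double hump* if, for some $K$ and $q$, no maximizer in (3.1) is a Dirac measure and no maximizer gives positive mass to $\partial K$. It has a *double well* if $-g$ has a double hump.

Adding an affine function to $g$ changes neither property.

**Proposition 3.4.**

1. *Suppose that, for some affine $A$ and some convex body $K$, the maximum points of $g-A$ on $K$ form a nonconvex subset of $\operatorname{int}K$. Then $g$ has a double hump.*
2. *If $g$ is nonconvex and $g(p)/|p|\to+\infty$ as $|p|\to\infty$, then $g$ has a double well.*
3. *The function $g$ has neither a double hump nor a double well in each of the following cases: it is convex; it is concave; it is positively homogeneous of degree one; it is convex along all lines of one direction and concave along all lines of another.*

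*Proof.* (1) Choose $q$ in the convex hull of the set of maximum points but outside this set. Every maximizer in (3.1) is concentrated on the set.

(2) Let $q$ be a point where the convex envelope of $g$ is smaller than $g$, and let $A$ support the envelope at $q$. By superlinearity, the set $\{g=A\}$ is compact and its convex hull contains $q$. Apply (1) to $-g$ on a large ball.

(3) The list is invariant under $g\mapsto-g$, so it suffices to exclude humps. If $g$ is concave, then $\delta_q$ is a maximizer. In the other cases take a finitely supported maximizer, which exists by Carathéodory's theorem. Suppose it is not a Dirac measure and does not charge $\partial K$. Then it has an atom $p\ne0$ in $\operatorname{int}K$. The function $g$ is convex on a line through $p$, or on the ray from the origin through $p$. Intersect this line or ray with $K$ and split the atom between the ends of the resulting segment, preserving the mean. This gives a maximizer that charges $\partial K$. ∎

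The absence of double humps will be used only through the following lemma.

**Lemma 3.5.** *Let $g$ have no double hump, let $r>0$, and let $\rho$ be a compactly supported probability with $\int g\,d\rho>g(\bar\rho)$. Then there is a probability $\rho'$ such that*

- *(a) $\bar\rho'=\bar\rho$ and $\int g\,d\rho'\ge\int g\,d\rho$;*
- *(b) $\rho'\ge\rho/2$, and the largest distance from a point of $\operatorname{supp}\rho'$ to $\operatorname{conv}\operatorname{supp}\rho$ equals $r/2$;*
- *(c) $\Gamma(\rho',\nu)\le\Gamma(\rho,\nu)+r\operatorname{dev}\nu$ for all $\nu\in\mathcal P_2$.*

*Proof.* Put $K_0\triangleq\operatorname{conv}\operatorname{supp}\rho$, $K\triangleq K_0+\mathbb B_{r/2}$ and $q\triangleq\bar\rho$. The measure $\rho$ is better than $\delta_q$ in (3.1), so some maximizer $\lambda$ charges $\partial K$. For $\theta\in(0,1/2]$, the measure $\rho'\triangleq(1-\theta)\rho+\theta\lambda$ satisfies (a) and (b). We check (c) for small $\theta$.

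The means of probabilities with bounded density with respect to $\rho$ are dense in $K_0$. By compactness, there are $N\ge2$ and a Borel family of probabilities $(\pi_p)_{p\in K}$, taking finitely many values, with $\pi_p\le N\rho$ and $|\bar\pi_p-p|\le r$. Set
$$\tilde\rho\triangleq\frac{N\rho-\int\pi_p\,\lambda(dp)}{N-1}\in\mathcal P(K_0),\qquad \alpha\triangleq\frac{(N-1)\theta}{1-\theta}.$$
Choose $\theta$ so small that $\alpha\le1$ and $\alpha\operatorname{diam}K_0\le r$. Then
$$\rho=\theta\int\pi_p\,\lambda(dp)+(1-\theta)\int\big((1-\alpha)\delta_p+\alpha\tilde\rho\big)\,\rho(dp).$$
This identity defines a coupling $\xi\sim\rho$, $\xi'\sim\rho'$ for which $\zeta\triangleq\xi'-\mathbb E[\xi|\xi']$ satisfies $|\zeta|\le r$ and $\mathbb E\zeta=0$. Let $Y\sim\nu$ be optimally coupled with $\xi'$ and conditionally independent of $\xi$ given $\xi'$. For every $z\in\mathbb R^d$,
$$\Gamma(\rho',\nu)=\mathbb E[\xi\cdot Y]+\mathbb E[\zeta\cdot(Y-z)]\le\Gamma(\rho,\nu)+r\,\mathbb E|Y-z|.\qquad∎$$

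## 4. Barycentric and lifted solutions

From now on we assume:

**(H)** For every $R>0$, the function $h$ is Lipschitz on $[0,T]\times\mathbb R^d\times(\mathcal P_2,W_1)\times\mathbb B_R$.

For $h=h(p)$ this is local Lipschitz continuity. We say that $h$ has no double hump (well) if none of the functions $h(t,x,\mu,\cdot)$ has one. Consider the inequalities
$$a+\mathbb E\,h(t,X,\mu,b)\le0,\tag{B}$$
$$a+\mathbb E\,h(t,X,\mu,\xi)\le0.\tag{L}$$

**Definition 4.1.** A function $\varphi\in\operatorname{Lip}$ is

- a *barycentric supersolution* if (B) holds for all its proximal subgradients;
- a *Fréchet barycentric supersolution* if (B) holds for all its $0$-subgradients;
- a *lifted supersolution* if (L) holds for all its proximal subgradients.

Subsolutions are defined by the reverse inequalities for supergradients. A solution of (1.1) is both a sub- and a supersolution and equals $G$ at time $T$.

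By Lemma 3.2(3), a lifted supersolution satisfies (L) for all $0$-subgradients. Together with Lemma 3.2(1), this gives
$$\text{lifted}\ \Longrightarrow\ \text{Fréchet barycentric}\ \Longrightarrow\ \text{barycentric}.$$

**Remark 4.2.** The notion of [14] lies between the last two. It uses tangent fields $p$ that satisfy the Fréchet inequality along optimal plans. For such a field, $p(X)$ gives a $0$-subgradient (see [15]). Indeed, if $p=\nabla u$ with $u\in C_c^\infty$, then $\mathbb E[p(X)\cdot Y]$ is determined up to $O(\|Y\|^2)$ by the law of $X+Y$, and such gradients are dense among tangent fields.

Conversely, let $(a,b)$ be proximal and let $X'\sim\mu$. The proximal inequality at $Z=(0,X'-X)$ gives $\|X+b/(2\sigma)-X'\|\ge\|b/(2\sigma)\|$. Hence $b[\gamma]$ is a positive multiple of an optimal displacement, and so it is tangent [1, §8.5]. This also shows that restricting the tests to the cone of optimal displacements, as in [3], does not change the barycentric notion.

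We use the comparison theorem of Crandall and Lions [12] in the following form. For a Lipschitz Hamiltonian on a Hilbert space, a Lipschitz viscosity subsolution lies below a Lipschitz viscosity supersolution if it does so at the terminal time. Applied to $\mathbb E\,h(t,X,\operatorname{Law}X,\Pi_R\xi)$, it gives the next statement.

**Proposition 4.3.** *If $\psi$ is a lifted subsolution, $\varphi$ is a lifted supersolution and $\psi(T,\cdot)\le\varphi(T,\cdot)$, then $\psi\le\varphi$.*

Thus (1.1) has at most one lifted solution. We call it the *value function* and denote it by $\operatorname{Val}$. Its interpretation as the value of a game [11, 19] is not needed below. For $h=h(p)$, it exists for every terminal function by Proposition A.1.

## 5. Almost maximal subgradients

Fix $\varphi$ satisfying (2.1), a nonempty bounded open set $O\subset(0,T)\times\mathcal P_2$, and $\varkappa\in(0,1)$. Let $L>0$ be a Lipschitz constant of $h$ for $|p|\le R+1$. This section uses neither the equation nor the shape of $h$.

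A tuple $j=(t,X,a,\xi)$ is a *$\delta$-jet* if $(t,\mu)\in O$, $|\xi|\le R$ a.s., and $(a,\xi)$ is a $\delta$-subgradient at $(t,X)$. *Proximal jets* are defined likewise. Put
$$F(j)\triangleq a+\mathbb E\,h(t,X,\mu,\xi)+\varkappa\|b\|^2,\qquad m\triangleq\sup\{F(j):\ j\text{ is a proximal jet}\}.$$
Proximal jets exist by Lemma 3.2(3), and $m$ is finite by Lemma 3.2(2) and (H). A $\delta$-jet is *$\delta$-maximal* if $F(j)\ge m-\delta$.

The first lemma says that $\varphi$ must grow along any perturbation that correlates the position with $w$.

**Lemma 5.1.** *There are constants $c_0,\delta_0\in(0,1)$ and $C>0$, depending only on $d,R,L,\varkappa$, with the following property. For every $\delta$-maximal jet with $0<\delta\le\delta_0$ there is $\tau_0>0$ such that*
$$f(s,Y)\ge c_0\eta^2\,\mathbb E\big[w\cdot U(X+Y)-\eta|U(X+Y)|_1\big]-C\delta^{1/8}\tau\tag{5.1}$$
*whenever $0<\tau\le\tau_0$, $\eta\in(0,1]$, $\|(s,Y)\|\le\tau$, and the components of $U:\mathbb R^d\to\mathbb R^d$ are $1$-Lipschitz and bounded by $\tau$.*

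*Proof.* Put
$$r_0\triangleq\frac{\varkappa\eta^2}{2(L+2R)(2R+1)}.$$
It suffices to prove that
$$f(s,Y)\ge r_0\,\mathbb E[(v-\eta)u(X+Y)]-C\delta^{1/8}\tau\tag{5.2}$$
for $v=\pm w_i$ and every $1$-Lipschitz $u:\mathbb R^d\to[0,\tau]$. Indeed, averaging (5.2) over the $2d$ pairs $(v,u)=(\pm w_i,(\pm U_i)_+)$ gives (5.1). By mollification, we may assume that $\nabla u$ is Lipschitz.

Choose $\tau_0$ so small that, for $\|Z\|\le\tau_0/\sqrt\delta$, the following hold: $\|Z\|\le\delta$; the point $(t,X)+Z$ lies over $O$; $f(Z)\ge-2\delta\|Z\|$; and the term $o(1)$ in Lemma 3.2(4) is at most $\delta$ in absolute value. This choice does not depend on $u$ or $\eta$.

Define $\Theta$ by $\Theta(0)=0$ and $\Theta'(y)=\min\{1,y_+/(\delta\tau)\}$, so that $0\le y_+-\Theta(y)\le\delta\tau$. For $\|Z\|\le\tau/\sqrt\delta$ and $\alpha\in[0,\tau]$, let
$$\Phi(Z,\alpha)\triangleq f(Z)-r_0\,\mathbb E\big[(v-\eta)\,\Theta(u(X+Y)-\alpha)\big]+\frac{\sqrt\delta}{\tau}\|Z\|^2+\langle\zeta,Z\rangle.$$
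We apply Stegall's principle after minimizing in $\alpha$. It gives $\|\zeta\|\le\delta$ for which $\Phi$ has a minimizer $(Z_*,\alpha_*)$, where $Z_*=(s_*,Y_*)$.

On the ball we have $f(Z)+\langle\zeta,Z\rangle\ge-3\sqrt\delta\,\tau$, and $\Phi(0,\tau)=0$. Hence $\|Z_*\|\le C\delta^{-1/4}\tau$. So $Z_*$ is interior if $\delta_0$ is small, and the gradient of the last two terms at $Z_*$ has norm at most $C\delta^{1/4}$. Put
$$X'\triangleq X+Y_*,\qquad \chi\triangleq\Theta'(u(X')-\alpha_*)\in[0,1],\qquad I\triangleq\|\mathbb E[w|X']\|.$$
The expectation in $\Phi$ is a $C^{1,1}$ function of $Y$. Thus there is a proximal jet $j'=(t+s_*,X',a',\xi')$ with
$$|a'-a|+\big\|\xi'-\xi-r_0(v-\eta)\chi\nabla u(X')\big\|\le C\delta^{1/4}.$$

Optimality in $\alpha$ gives $\mathbb E[(v-\eta)\chi]\ge0$. This also holds when $\alpha_*=\tau$, because then $\chi=0$. Since $\chi$ is a function of $X'$, we obtain $\eta\,\mathbb E\chi\le I\sqrt{\mathbb E\chi}$, that is, $\mathbb E\chi\le I^2/\eta^2$. By the choice of $r_0$,
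$$(L+2R)\,\mathbb E|\xi'-\xi|\le\tfrac\varkappa2I^2+C\delta^{1/4}.$$
On the other hand, (H), the bounds $|\xi|,|\xi'|\le R$ and Lemma 3.2(4) yield
$$F(j')\ge F(j)+\varkappa I^2-(L+2R)\,\mathbb E|\xi'-\xi|-C\delta^{1/4}.$$
As $F(j')\le m\le F(j)+\delta$, we conclude that $I\le C\delta^{1/8}$.

The expectation in $\Phi(Z_*,\alpha_*)$ is at most $\tau I$. Therefore $\min\Phi\ge-C\delta^{1/8}\tau$. Evaluating $\Phi$ at $\|Z\|\le\tau$ and $\alpha=0$ gives (5.2). ∎

We now use the fact that $\varphi$ depends only on the law. Any splitting of mass can then be recoupled so that it is correlated with $w$.

**Lemma 5.2.** *For every $c\in(0,1]$ there is $r\in(0,1]$ with the following property. Given $\varepsilon>0$, there is $\delta>0$ such that every $\delta$-maximal jet satisfies, for all sufficiently small $(s,Y)$,*
$$\varphi(t+s,X+Y)-\varphi(t,X)-as\ \ge\int\Big[\Gamma(\rho_x,\nu_x)+r\,\mathbf 1_{\{\operatorname{Var}\rho_x>c\}}\operatorname{dev}\nu_x\Big]\mu(dx)-\varepsilon\|(s,Y)\|,\tag{5.3}$$
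*where $\nu_x\triangleq\operatorname{Law}(Y|X=x)$.*

It is essential that $r$ does not depend on $\varepsilon$.

*Proof.* The constants below depend only on $d,R,L,\varkappa,c$. Fix a $\delta$-maximal jet with $0<\delta\le\delta_0$.

*Step 1: recoupling inside cubes.* For $\ell>0$, divide $\mathbb R^d$ into cubes of side $\ell$. Let $Q$ be the cube containing $X$, and put $D\triangleq\operatorname{dist}(X,\partial Q)$. The mean of $\mathbb E\sqrt{\ell/D}$ over all translations of the grid is bounded by a dimensional constant. Hence we can choose the grid so that
$$\mathbb P(D\le y\ell)\le C\sqrt y\quad\text{for all }y>0.\tag{5.4}$$
We take $\ell$ small, depending on the jet. In particular $\|b-\mathbb E[b|Q]\|\le\delta$, by Lemma 3.2(4) applied to the center of $Q$. Note that $\mathbb E[w|Q]=0$. Let
$$B\triangleq\{\mathbb E[|w|^2\,|\,Q]>c/2\},$$
which we also regard as a set of cubes.

Let $\|(s,Y)\|\le\ell$ and $X'\triangleq X+Y$. Let $z=z_Q$ be a vector of conditional medians of the coordinates of $X'$ given $Q$. For $\beta\in(0,1]$, define
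$$M_Q\triangleq\Gamma\big(\operatorname{Law}(w|Q),\operatorname{Law}(X'|Q)\big),\qquad M\triangleq\mathbb E[\mathbf 1_BM_Q],\qquad S\triangleq\mathbb E[\mathbf 1_B|X'-z|_1],$$
$$e_\beta\triangleq\mathbb E\big(\beta\mathbf 1_B|X'-z|+|Y|-D\big)_++\delta^{1/8}\ell.$$

Let $X''$ equal $X'$ outside $B$ and have the same conditional law given $Q$ as $X'$. Then $\|X''-X\|\le C\ell$ and $\varphi(t+s,X'')=\varphi(t+s,X')$. Moreover, $\mathbb E[b|Q]$ is orthogonal to $X''-X'$. Therefore
$$f(s,Y)\ge f(s,X''-X)+\mathbb E[\mathbf 1_B\,w\cdot(X''-X')]-C\delta\ell.\tag{5.5}$$

Next, let $A_Q:\mathbb R^d\to\mathbb R^d$ have $1$-Lipschitz components, with $A_Q(0)=0$, and with $A_Q\equiv0$ for cubes outside $B$. For $x\in Q$, let $U_i(x)$ be the truncation of $\beta A_{Q,i}(x-z_Q)$ to the interval $[-\operatorname{dist}(x,\partial Q),\operatorname{dist}(x,\partial Q)]$. The functions $U_i$ are $1$-Lipschitz on $\mathbb R^d$ and bounded by $\ell$. They satisfy
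$$|U_i(X')-\beta A_{Q,i}(X'-z)|\le\big(\beta\mathbf 1_B|X'-z|+|Y|-D\big)_+ .$$
If $X'\in Q$, this follows from $\operatorname{dist}(X',\partial Q)\ge D-|Y|$. If $X'\notin Q$, it follows from $|U_i(X')|\le|Y|-D$.

The left-hand side is a function of $(Q,X')$, so its expectation does not change when $X'$ is replaced by $X''$. Apply Lemma 5.1 to $f(s,X''-X)$ with $\tau=C\ell$. Since $\mathbb E[\mathbf 1_Bw\cdot X']\le M$, inequality (5.5) gives
$$f(s,Y)\ge\mathbb E[\mathbf 1_Bw\cdot X'']-M+c_0\eta^2\beta\,\mathbb E\big[w\cdot A_Q(X''-z)-\eta|A_Q(X''-z)|_1\big]-Ce_\beta.\tag{5.6}$$

*Step 2: two choices of coupling.* First, on $B$, couple $X''$ optimally with $w$ given $Q$, and take $A_Q=\operatorname{Id}$. Then (5.6) becomes
$$f(s,Y)\ge c_0\eta^2\beta\,(M-\eta S)-Ce_\beta\quad\text{for all }\eta\in(0,1].\tag{5.7}$$

Second, for each cube in $B$, choose $k$ with $\mathbb E[w_k^2|Q]\ge c/(2d)$. Choose also a function $u(y)=(\pm y_i)_+$ with
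$$\mathbb E[u(X'-z)|Q]\ge\frac1{2d}\,\mathbb E\big[|X'-z|_1\,\big|\,Q\big].$$
Let $A_Q$ have $k$-th component $u$ and all other components zero. Since $z_i$ is a median, there is a function $\omega$ with $|\omega|\le1$ and $\mathbb E[\omega(X')|Q]=0$ such that $\omega(x')=1$ whenever $u(x'-z)>0$.

Consider the densities $1\pm w_k\,\omega(x')/(2R)$ with respect to $\operatorname{Law}((X,\xi)|Q)\otimes\operatorname{Law}(X'|Q)$. Both define couplings, because $|w|\le2R$ and both factors have mean zero. The integrals of $w\cdot x'$ under these two couplings are opposite, so both are at least $-M_Q$. Let $X''$ realize the coupling with the plus sign. Then
$$\mathbb E[w\cdot A_Q(X''-z)|Q]=\frac{\mathbb E[w_k^2|Q]}{2R}\,\mathbb E[u(X'-z)|Q]\ge\frac{c}{4dR}\,\mathbb E[u(X'-z)|Q].$$
Take $\eta=c/(8dR)$ in (5.6) and put $c_1\triangleq c_0\eta^3/(2d)$. We obtain
$$f(s,Y)\ge c_1\beta S-2M-Ce_\beta.\tag{5.8}$$

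*Step 3: on $B$, the position is concentrated within each cube.* Take $(s,Y)=0$ and denote the corresponding quantities by $z^0,M^0,S^0$. We have $\mathbb E[\mathbf 1_Bw\cdot X]=0$ and $f(0,X''-X)\ge-C\delta\ell$. Hence (5.5), with the optimal coupling, gives $M^0\le C\delta\ell$.

Since $|X-z^0|\le\sqrt d\,\ell$, estimate (5.4) gives $e_\beta\le C(\beta^{3/2}+\delta^{1/8})\ell$. Now (5.8) with $\beta=\delta^{1/12}$ yields
$$S^0\le C\delta^{1/24}\ell.\tag{5.9}$$

*Step 4: conclusion.* Fix $\Lambda\ge1$. For a small $(s,Y)\ne0$, put $\tau\triangleq\|(s,Y)\|$, $\ell\triangleq\Lambda\tau$ and $\beta\triangleq1$. Medians minimize the mean absolute deviation, so
$$|z-z^0|_1\le2\,\mathbb E\big[|X'-z^0|_1\,\big|\,Q\big].$$
Thus $\mathbf 1_B|X'-z|+|Y|\le V_1+V_2$, where
$$V_1\triangleq\mathbf 1_B\big(|X-z^0|_1+2\,\mathbb E[|X-z^0|_1\,|\,Q]\big),\qquad V_2\triangleq2|Y|_1+2\,\mathbb E[|Y|_1\,|\,Q].$$
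Here $\mathbb EV_1=3S^0$ and $\|V_2\|\le C\tau$. By (5.4),
$$\mathbb P(V_2>D)\le\mathbb P(V_2>\sqrt\Lambda\,\tau)+\mathbb P(D\le\ell/\sqrt\Lambda)\le C\Lambda^{-1/4}.$$
Together with (5.9) and the Cauchy–Schwarz inequality, this gives
$$e_1\le C\big(\Lambda\delta^{1/24}+\Lambda^{-1/8}\big)\tau.$$

If $M\le c_1S/4$, we use (5.8). Otherwise we use (5.7) with $\eta=c_1/8$. In both cases
$$f(s,Y)\ge rS-Ce_1,\qquad r\triangleq c_0(c_1/8)^3.$$
Choose $\Lambda$, and then $\delta$, so that $Ce_1\le\varepsilon\tau/2$.

Since $z-X$ is a function of $X$, we have $S\ge\mathbb E[\mathbf 1_B\operatorname{dev}\nu_X]$. By Lemma 3.2(4), $\mathbb E[|w|^2|Q]\to\operatorname{Var}\rho_X$ in $L^2$ as $\ell\to0$. So the probability of $\{\operatorname{Var}\rho_X>c\}\setminus B$ tends to zero. As $\|\operatorname{dev}\nu_X\|\le\tau$, for small $\tau$ we get
$$f(s,Y)\ge r\,\mathbb E\big[\mathbf 1_{\{\operatorname{Var}\rho_X>c\}}\operatorname{dev}\nu_X\big]-\varepsilon\tau.$$
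Finally, keep the law of $(X,Y)$ fixed and couple $Y$ optimally with $\xi$ conditionally on $X$. This gives (5.3). ∎

## 6. Upper and lower bounds of the value function

**Theorem 6.1.** *Assume that $h$ satisfies (H) and has no double hump. Let $\varphi\in\operatorname{Lip}$ satisfy (B) for all proximal subgradients over an open set $O\subset(0,T)\times\mathcal P_2$. Then it satisfies (L) for all of them. In particular, every barycentric supersolution is a lifted supersolution.*

*If $h$ satisfies (H) and has no double well, the same holds for subsolutions.*

*Proof.* The second statement follows from the first, applied to $-\varphi$ and $-h(t,x,\mu,-p)$. We may assume that $O$ is bounded. Fix $\varkappa\in(0,1)$ and use the notation of Section 5. It suffices to prove that $m\le\varkappa R^2$, since (L) then follows as $\varkappa\to0$.

*Step 1: limits of almost maximal jets.* Let $\mathcal X\triangleq\mathbb R^d\times\mathcal P(\mathbb B_R)$. To a jet $j$ we assign $P_j\triangleq\operatorname{Law}(X,\rho_X)\in\mathcal P(\mathcal X)$. Let $\mathcal K$ be the set of all limits $(t,a,P)$ of sequences $(t_n,a_n,P_{j_n})$, where $j_n$ is $\delta_n$-maximal and $\delta_n\to0$.

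The second moments of the measures $\mu_n$ are bounded. So every such sequence has a convergent subsequence. Along it, $\mu_n$ converges in $W_1$ to the first marginal $\mu\in\mathcal P_2$ of $P$, and by (H)
$$F(j_n)\to F(t,a,P)\triangleq a+\int_{\mathcal X}\Big[\int h(t,x,\mu,p)\,\rho(dp)+\varkappa|\bar\rho|^2\Big]P(d(x,\rho)).$$
Thus $F\ge m$ on $\mathcal K$.

Choose $(t,a,P^0)\in\mathcal K$ that is a limit of proximal jets, and let $\mu$ be the first marginal of $P^0$. Put
$$J(x,\rho)\triangleq\int h(t,x,\mu,p)\,\rho(dp)-h(t,x,\mu,\bar\rho).$$
Passing to the limit in (B), we get $m\le\int J\,dP^0+\varkappa R^2$. It remains to show that $J\le0$ almost everywhere with respect to $P^0$.

Suppose not. Then $E\triangleq\{J>L\sqrt c\}\subset\mathcal X$ has positive measure for some $c\in(0,1]$. Since $J\le L\sqrt{\operatorname{Var}\rho}$, we have $\operatorname{Var}\rho>c$ on $E$. Take $r$ from Lemma 5.2.

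For $(x,\rho)\in E$, let $\Psi(x,\rho)\in\mathcal P(\mathbb B_{R+1})$ be a measure $\rho'$ given by Lemma 3.5 for $g=h(t,x,\mu,\cdot)$. Conditions (a)–(c) of that lemma define a Borel set of triples $(x,\rho,\rho')$. By the Jankov–von Neumann theorem, we can take $\Psi$ universally measurable. Outside $E$, put $\Psi(x,\rho)\triangleq\rho$. Let $\mathcal T(x,\rho)\triangleq(x,\Psi(x,\rho))$.

*Step 2: invariance of $\mathcal K$.* Let $(t,a,P)\in\mathcal K$, where $P$ has first marginal $\mu$. We claim that $\mathcal T\sharp P$ is concentrated on $\mathcal X$ and that $(t,a,\mathcal T\sharp P)\in\mathcal K$.

Let $j_n$ be a sequence that defines $(t,a,P)$. Introduce
$$\Delta(\rho',\rho)\triangleq\sup\Big\{\Gamma(\rho',\nu)-\Gamma(\rho,\nu)-r\,\mathbf 1_{\{\operatorname{Var}\rho>c\}}\operatorname{dev}\nu:\ \int|y|^2d\nu\le1\Big\}.$$
This function is nonnegative, bounded and upper semicontinuous, and it is continuous in $\rho'$. By Lemma 3.5(c), $\Delta(\Psi(x,\rho),\rho)=0$.

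By the theorems of Lusin and Dugundji, there are continuous maps $\Psi_k:\mathcal X\to\mathcal P(\mathbb B_{R+1})$ that converge to $\Psi$ in $P$-measure. A diagonal argument gives a subsequence, again denoted by $j_k$, such that
$$\int\Delta\big(\Psi_k(x,\rho),\rho\big)^2\,dP_{j_k}\to0,\qquad (x,\Psi_k)\sharp P_{j_k}\to\mathcal T\sharp P.$$

Let $\xi_k'$ have conditional law $\Psi_k(x,\rho_x)$ given $X_k=x$, where $\rho_x$ refers to the jet $j_k$. For every $Y\in\mathbb L$,
$$\mathbb E[\xi_k'\cdot Y]\le\int\Gamma\big(\Psi_k(x,\rho_x),\nu_x\big)\,\mu_k(dx).$$
Both $\Gamma(\rho,\nu)$ and $\operatorname{dev}\nu$ are homogeneous of degree one under dilations of $\nu$. Hence (5.3) and the Cauchy–Schwarz inequality show that $(a_k,\xi_k')$ is an $\varepsilon_k$-subgradient at $(t_k,X_k)$, with $\varepsilon_k\to0$.

By Lemma 3.2(2), $\|\xi_k'-\Pi_R\xi_k'\|\le\varepsilon_k$. So $j_k'\triangleq(t_k,X_k,a_k,\Pi_R\xi_k')$ is a $2\varepsilon_k$-jet, and $P_{j_k'}\to\mathcal T\sharp P$. In particular, $\mathcal T\sharp P$ is concentrated on $\mathcal X$. By Lemma 3.5(a),
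$$F(j_k')\to F(t,a,\mathcal T\sharp P)\ge F(t,a,P)\ge m.$$
This proves the claim.

*Step 3: contradiction.* Apply Step 2 repeatedly, starting from $P^0$. For $P^0$-almost every $(x,\rho)\in E$, all iterates $(x,\rho^n)=\mathcal T^n(x,\rho)$ lie in $\mathcal X$. By Lemma 3.5(a), they stay in $E$. By Lemma 3.5(b), the supports of $\rho^n$ increase, and each contains a point at distance at least $r/2$ from the preceding support. We obtain an infinite $r/2$-separated subset of $\mathbb B_R$, which is impossible. ∎

Theorem 6.1 and Proposition 4.3 give the bounds.

**Corollary 6.2.** *Assume (H), and suppose that the value function $\operatorname{Val}\in\operatorname{Lip}$ exists.*

1. *If $h$ has no double hump, every barycentric supersolution $\varphi$ with $\varphi(T,\cdot)\ge G$ satisfies $\varphi\ge\operatorname{Val}$.*
2. *If $h$ has no double well, every barycentric subsolution $\psi$ with $\psi(T,\cdot)\le G$ satisfies $\psi\le\operatorname{Val}$.*

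Together with Proposition 3.4(3), they also give a comparison principle.

**Corollary 6.3.** *Let $h$ satisfy (H) and have neither a double hump nor a double well. If $\psi,\varphi\in\operatorname{Lip}$ are a barycentric subsolution and supersolution with $\psi(T,\cdot)\le\varphi(T,\cdot)$, then $\psi\le\varphi$. Under (H), this applies in each of the following cases:*

- *$h$ is convex or concave in $p$;*
- *$p=(p',p'')$, and $h$ is convex in $p'$ and concave in $p''$;*
- *$h(t,x,\mu,p)=\min_u\max_v\,p\cdot V(t,x,\mu,u,v)+h_0(t,x,\mu)$.*

## 7. Nonuniqueness and the exact criterion

In this section $h=h(p)$ is locally Lipschitz, except in Remark 7.6.

**Theorem 7.1.** *Suppose that $h$ has a double hump. Then there are a terminal function $G_0$ and a number $\varepsilon_0>0$ with the following property. For every terminal function $G$ with $\sup|G-G_0|<\varepsilon_0T$, problem (1.1) has a continuum of Fréchet barycentric solutions, all lying below $\operatorname{Val}$. Some of these functions $G$ have $C^{1,1}$ lifts.*

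*If $h$ has a double well, the same holds with solutions lying above $\operatorname{Val}$.*

*Proof.* By symmetry, it suffices to treat a double hump. Take $K$ and $q$ from Definition 3.3, and let $m_1$ be the maximum in (3.1). Let $m_0$ be the maximum of $\int h\,d\lambda$ over the measures with mean $q$ of the form
$$\lambda=\theta\delta_p+(1-\theta)\lambda',\qquad\theta\in[0,1],\quad p\in K,\quad\lambda'\in\mathcal P(\partial K).\tag{7.1}$$
These measures form a compact set, and each of them is a Dirac measure or charges $\partial K$. Hence $m_0<m_1$. Put $\varepsilon_0\triangleq(m_1-m_0)/2$ and
$$\mathcal C\triangleq\{\xi\in\mathbb L:\ \xi\in K\text{ a.s.},\ \mathbb E\xi=q\},\qquad G_0(X)\triangleq\max_{\xi\in\mathcal C}\mathbb E[\xi\cdot X].$$
One may replace $\xi$ by $\mathbb E[\xi|X]$ in this maximum. So $G_0$ depends only on the law of $X$. It is $W_1$-Lipschitz because $K$ is bounded.

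We claim that, for each $k\in\mathbb R$, the function
$$\psi_k\triangleq G_0+m_0(T-t)+k$$
is a Fréchet barycentric supersolution. Its lift is convex. Thus, for a $0$-subgradient $(a,\xi)$, we have $a=-m_0$, and $\xi$ attains the maximum in $G_0(X)$. Then $b=\mathbb E[\xi|X]$ attains it too.

On the event $\{\operatorname{dist}(b,\partial K)>1/n\}$, every small bounded perturbation of $b$ with mean zero remains in $\mathcal C$. By optimality, $X$ is a.s. constant on this event. Therefore $X$, and with it $b$, is constant on $\{b\in\operatorname{int}K\}$. So the law of $b$ has the form (7.1), and $a+\mathbb E\,h(b)\le0$. This proves the claim.

Let $k_0\triangleq\sup|G-G_0|<\varepsilon_0T$. For $k\ge k_0$, let $\varphi_k$ be the function given by Proposition A.1 for the obstacle $\psi_k$. It is a lifted subsolution, so $\varphi_k\le\operatorname{Val}$. On the open set $\{\varphi_k<\psi_k\}$ it is a lifted supersolution. At the other points, every $0$-subgradient of $\varphi_k$ is a $0$-subgradient of $\psi_k$ and hence satisfies (B). Thus each $\varphi_k$ is a Fréchet barycentric solution of (1.1).

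Choose $\xi^*\in\mathcal C$ with $\mathbb E\,h(\xi^*)=m_1$. The function
$$(t,X)\mapsto\mathbb E[\xi^*\cdot X]+m_1(T-t)-k_0$$
is a classical solution of the lifted equation on $\mathbb L$ and lies below $G$ at time $T$. By the comparison theorem in $\mathbb L$,
$$\operatorname{Val}(0,\delta_0)\ge m_1T-k_0>m_0T+k_0\ge\varphi_{k_0}(0,\delta_0),$$
where $\delta_0$ is the Dirac measure at the origin.

For large $k$ we have $\psi_k>\operatorname{Val}\ge\varphi_k$ on $[0,T]\times\mathcal P_2$, and so $\varphi_k=\operatorname{Val}$. By Proposition A.1, the map $k\mapsto\varphi_k(0,\delta_0)$ is continuous. It therefore takes a continuum of values.

Finally, for $\alpha>0$, the Moreau–Yosida regularization
$$\max_{\xi\in\mathcal C}\big\{\mathbb E[\xi\cdot X]-\alpha\|\xi\|^2\big\}$$
is a terminal function with a $C^{1,1}$ lift. It converges uniformly to $G_0$ as $\alpha\to0$. ∎

**Theorem 7.2.** *For a locally Lipschitz function $h=h(p)$, the following are equivalent.*

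1. *The function $h$ has no double hump.*
2. *Every barycentric supersolution in $\operatorname{Lip}$ is a lifted supersolution.*
3. *For every terminal function $G$, every barycentric supersolution $\varphi\in\operatorname{Lip}$ with $\varphi(T,\cdot)\ge G$ satisfies $\varphi\ge\operatorname{Val}$.*

*The same equivalence holds for double wells, subsolutions and lower bounds.*

*Problem (1.1) has exactly one barycentric solution in $\operatorname{Lip}$ for every terminal function if and only if $h$ has neither a double hump nor a double well. All these statements remain true for Fréchet barycentric solutions and for solutions in the sense of [14].*

*Proof.* Theorem 6.1 gives (1)⇒(2), Proposition 4.3 gives (2)⇒(3), and Theorem 7.1 gives (3)⇒(1). The value function always exists and is a solution in all the senses considered. So the uniqueness criterion follows from Corollary 6.3 and Theorem 7.1. The positive results use the weakest of the three notions, while the counterexamples satisfy the strongest. This gives the last statement. ∎

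Proposition 3.4 now yields the following.

**Corollary 7.3.** *Let $h=h(p)$ be locally Lipschitz, with $h(p)/|p|\to+\infty$ as $|p|\to\infty$. Then the barycentric solution in $\operatorname{Lip}$ is unique for every terminal function if and only if $h$ is convex.*

**Example 7.4.** Let $h(p)=(|p|^2-1)^2$, $K=\mathbb B_2$ and $q=0$. For a measure (7.1) with mean zero we have $\theta|p|\le2(1-\theta)$. Since $h\le9$ on $K$ and $h=9$ on $\partial K$,
$$\int h\,d\lambda\ge\frac{2h(p)+9|p|}{2+|p|}\ge1.$$
The proof of Theorem 7.1, with signs reversed, shows that
$$\psi(t,\mu)=T-t-2\min_z\int|x-z|\,\mu(dx)$$
is a Fréchet barycentric subsolution. However, $\psi(t,\delta_0)=T-t$, whereas the value function with the same terminal data vanishes at $(t,\delta_0)$.

**Remark 7.5.** Testing barycenters of $\varepsilon$-subgradients, as in the proximal inequalities of [3], does not restore uniqueness. Suppose that $h$ is globally $L$-Lipschitz. Then each $\varphi_k$ satisfies $a+\mathbb E\,h(b)\le3L\varepsilon$ for all $\varepsilon$-subgradients, and the symmetric inequality for all $\varepsilon$-supergradients. Where the lifted inequality holds, this follows from parts (1) and (3) of Lemma 3.2. On the contact set it follows because every $\varepsilon$-subgradient of the convex function $\psi_k$ lies within $\varepsilon$ of an exact one.

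**Remark 7.6.** For $h=h(t,x,p)$ satisfying (H), the local statement of Theorem 6.1 is also sharp. Suppose that $h(t_0,x_0,\cdot)$ has a double hump for some $t_0\in(0,T)$, and construct $G_0,m_0,m_1$ from this function. Then $G_0+\frac12(m_0+m_1)(T-t)$ satisfies (B) in a neighborhood of $(t_0,\delta_{x_0})$. It violates (L) at that point, where every element of $\mathcal C$ gives a proximal subgradient.

## Appendix A. An obstacle problem for the lifted equation

**Proposition A.1.** *Let $h=h(p)$ be locally Lipschitz and let $G$ be a terminal function. Let $\psi$ either be identically $+\infty$, or satisfy (2.1) on $(-\infty,T]\times\mathcal P_2$ with $\psi(T,\cdot)\ge G$. Then there is a lifted subsolution $\varphi\in\operatorname{Lip}$ with $\varphi(T,\cdot)=G$ and $\varphi\le\psi$ that is a lifted supersolution on $\{\varphi<\psi\}$. It can be chosen so that raising $\psi$ by a constant $k\ge0$ changes $\varphi$ by at most $k$.*

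*Proof.* Let $R$ be a Lipschitz constant of $G$, and also of $\psi$ if it is finite. Put
$$\mathbb H(\xi)\triangleq\mathbb E\,h(\Pi_R\xi),\qquad N\triangleq R+\max_{\mathbb B_R}|h|,$$
$$\psi_-\triangleq G-N(T-t),\qquad\psi_+\triangleq\min\{\psi,\ G+N(T-t)\}.$$
Let $\mathcal S$ be the set of continuous functions $u\le\psi_+$ on $(-\infty,T]\times\mathbb L$ that are viscosity subsolutions of $\partial_tu+\mathbb H(Du)=0$ for $t<T$. It contains $\psi_-$. Define $\varphi\triangleq\sup\mathcal S$. Then $\varphi(T,\cdot)=G$.

Let $u\in\mathcal S$, $Y\in\mathbb L$ and $s>0$, and let $\iota$ be an invertible measure-preserving map of $\Omega$. Then $\mathcal S$ contains the functions
$$u(t,X+Y)-R\,\mathbb E|Y|,\qquad u(t,X\circ\iota),\qquad u(t-s,X)-Ns.$$
It also contains the function that equals $\max\{u(t+s,X)-(N+1)s,\ \psi_-(t,X)\}$ for $t\le T-s$ and $\psi_-(t,X)$ for $t\ge T-s$. Indeed, this function coincides with $\psi_-$ near $t=T-s$. It follows that $\varphi$ depends only on the law of $X$ and that its restriction to $[0,T]$ belongs to $\operatorname{Lip}$.

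We use the two standard steps of Perron's method [16]. First, a continuous supremum of subsolutions is a subsolution. Second, if a subsolution violates the supersolution inequality at a point, it can be increased near that point, by an arbitrarily small amount, and remain a subsolution. Hence $\varphi$ is a subsolution, and it is a supersolution wherever $\varphi<\psi_+$.

At points where $\varphi=G+N(T-t)$, every proximal subgradient has $a=-N$, so (L) holds there too. Finally, if $u$ is admissible for the obstacle $\psi+k$, then $u-k$ is admissible for $\psi$. This gives the last assertion. ∎

## References

1. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* 2nd ed., Birkhäuser, 2008.
2. I. Arieli, Y. Babichenko, R. Smorodinsky, T. Yamashita. Optimal persuasion via bi-pooling. *Theoretical Economics* 18 (2023), 15–36.
3. Y. Averboukh, A. Volkov. Upper and lower bounds of the value function for optimal control in the Wasserstein space. arXiv preprint, April 2025.
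4. C. Bertucci. Stochastic optimal transport and Hamilton–Jacobi–Bellman equations on the set of probability measures. arXiv:2306.04283.
5. C. Bertucci, P.-L. Lions. An approximation of the squared Wasserstein distance and an application to Hamilton–Jacobi equations. arXiv:2409.11793.
6. C. Bertucci, P.-L. Lions. Non-linear Stegall's lemma and general Hamilton–Jacobi–Bellman equations on Wasserstein spaces. arXiv:2606.31297.
7. P. Cardaliaguet, M. Quincampoix. Deterministic differential games under probability knowledge of initial condition. *Int. Game Theory Rev.* 10 (2008).
8. R. Carmona, F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I.* Springer, 2018.
9. G. Ceccherini Silberstein, D. Tonon. On viscosity solutions of Hamilton–Jacobi equations in the Wasserstein space and the vanishing viscosity limit. arXiv:2512.14568.
10. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski. *Nonsmooth Analysis and Control Theory.* Springer, 1998.
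11. A. Cosso, H. Pham. Zero-sum stochastic differential games of generalized McKean–Vlasov type. arXiv:1803.07329.
12. M. G. Crandall, P.-L. Lions. Hamilton–Jacobi equations in infinite dimensions I. Uniqueness of viscosity solutions. *J. Funct. Anal.* 62 (1985).
13. P. Dworczak, G. Martini. The simple economics of optimal persuasion. *J. Political Economy* 127 (2019).
14. W. Gangbo, T. Nguyen, A. Tudorascu. Hamilton–Jacobi equations in the Wasserstein space. *Methods Appl. Anal.* 15 (2008).
15. W. Gangbo, A. Tudorascu. On differentiability in the Wasserstein space and well-posedness for Hamilton–Jacobi equations. *J. Math. Pures Appl.* 125 (2019).
16. H. Ishii. Perron's method for Hamilton–Jacobi equations. *Duke Math. J.* 55 (1987).
17. C. Jimenez, A. Marigonda, M. Quincampoix. Optimal control of multiagent systems in the Wasserstein space. *Calc. Var. Partial Differential Equations* 59 (2020).
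18. C. Jimenez, A. Marigonda, M. Quincampoix. Dynamical systems and Hamilton–Jacobi–Bellman equations on the Wasserstein space and their $L^2$ representations. *SIAM J. Math. Anal.* 55 (2023).
19. J. Moon, T. Başar. Zero-sum differential games on the Wasserstein space. arXiv:1912.06084.
20. M. Morange. The Mortensen observer on the space of probability measures. arXiv:2606.23034.
21. D. Preiss. Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.* 91 (1990).
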